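# The Communication Cost of Heavy Hitters Under Multiparty Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Qiu, Yi and Cormode showed that frequency estimation under multiparty differential privacy (MDP) is, for worst-case additive error, only as hard as the stricter of its privacy and communication constraints. We show that this fails for heavy hitters, and we determine the true cost. Let $k$ parties hold $N$ items in equal shares, with $k$ above an absolute constant and a universe larger than $6N$. Separating the items of frequency at least $F$ from those of frequency at most $F/2$ under $\varepsilon$-MDP takes

$$\tilde\Theta\left(\frac{(N+K)(F+K)}{F^2}\right)\text{ bits},\qquad K=\frac{k}{e^\varepsilon-1}.$$

This holds for every $\varepsilon>0$ and every $F\le N/8$ that exceeds the noise level $1+\sqrt k\,e^{\varepsilon/2}/(e^\varepsilon-1)$ by a polylogarithmic factor. Privacy can therefore multiply the communication by $\tilde\Omega(\sqrt k)$, and the earlier protocol can be improved by the same factor. For estimating frequencies up to $F$, in a similar parameter range, one protocol is optimal for every common bound on the parties' sorted local counts, up to a constant factor in the error and polylogarithmic factors in the communication. The protocol is one-way and uses public randomness. The lower bounds allow arbitrary blackboard interaction and $(\varepsilon,\delta)$-privacy with $\delta\le 10^{-5}/F$.

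## 1 Introduction

Suppose that $k$ parties each hold a collection of items, and an untrusted aggregator wants to know how often each item occurs overall. The parties must protect every item and keep their messages short. Huang, Qiu, Yi and Cormode [13] gave a protocol that, for $\varepsilon\le1$, uses $\tilde O(s)$ words per party and has error

$$\tilde O\left(\frac{N}{\sqrt k\,s}+\frac{\sqrt k}{\varepsilon}\right).\tag{1}$$

The first term is necessary without privacy, and the second is necessary without a limit on communication. Imposing both constraints thus costs no more than imposing the stricter one.

This optimality concerns the worst item of the worst dataset, and two parts of [13] reach beyond that setting. Its experiments measure the detection of *heavy hitters*, for which accuracy matters only near a threshold. Its *frequency separation* technique is meant to save communication on *skewed* data, but is analyzed only in the worst case. We determine how far each can be improved. In both cases the answer contains a term that neither constraint produces alone.

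### 1.1 Problem Formulation

#### 1.1.1 Multiparty Differential Privacy

Party $i$ holds $n_i\ge1$ items from a universe of size $u$. The sizes are public, and $N=\sum_i n_i$. A reserved item $\perp$ serves as padding, and its frequency is never asked for. Two datasets are *neighbors* if one arises from the other by replacing one item at one party.

A protocol is $(\varepsilon,\delta)$-MDP if, for neighbors that differ at party $i$, the joint view of the aggregator and all other parties satisfies $(\varepsilon,\delta)$-differential privacy. We write $\varepsilon$-MDP when $\delta=0$.

Our protocol is *one-way*: each party sends at most one message, to the aggregator. Our lower bounds hold in the *blackboard* model. There the participants have public coins and independent private coins, and write one bit at a time. The board and the public coins determine who writes next, and the protocol halts with probability one.

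The *cost* of a protocol is the expected length of a prefix-free encoding of the board, maximized over the datasets under consideration. A one-way protocol can be encoded as a list of senders and messages, so silent parties are free.

#### 1.1.2 Frequency Estimation and Heavy Hitters

Let $x_{i,j}$ be the *local count* of item $j\ne\perp$ at party $i$, and let $y_j=\sum_i x_{i,j}$ be its *global count*. Let $1\le\Delta\le F\le N$.

- A protocol is *$(F,\Delta)$-accurate* if, for each item with $y_j\le F$, its estimate satisfies $|\tilde y_j-y_j|\le\Delta$ with probability at least $0.9$. The problem of [13] is the case $F=N$.
- A protocol finds the *$F$-heavy hitters* if, with probability at least $0.9$, it reports every item with $y_j\ge F$ and no item with $y_j\le F/2$.

To describe skew, suppose that all $n_i=n$. A *profile* is a sequence of integers $w_1\ge w_2\ge\dots\ge0$ with sum at most $n$. The class $\mathcal D(w)$ consists of the datasets in which, at every party, the $t$-th largest local count is at most $w_t$ for all $t$.

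Throughout, we write

$$K=\frac{k}{e^\varepsilon-1},\qquad \sigma=\frac{e^{\varepsilon/2}}{e^\varepsilon-1},\qquad \kappa=k\sigma^2+\min\{F,k\}.$$

Here $\sqrt k\,\sigma$ is the error of randomized response for summing $k$ bits. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(Nu/\beta)$, where $\beta$ is the failure probability.

### 1.2 Our Results and Prior Work

All lower bounds below assume

$$n_1=\dots=n_k=n,\qquad k\ge10^4,\qquad u>6N,\qquad \delta\le10^{-5}/F.\tag{A}$$

The upper bounds have $\delta=0$ and need none of these assumptions.

#### 1.2.1 Heavy Hitters

For $F\le N/8$ above $1+\sqrt k\sigma$ by a polylogarithmic factor, the optimal cost is $\tilde\Theta((N+K)(F+K)/F^2)$ (Theorem 5.2). The table specializes this to $\varepsilon\le1$ and $n\ge1/\varepsilon$.

| Setting | Cost of finding the $F$-heavy hitters |
|---|---|
| No privacy, by uniform sampling | $\tilde O(N/F)$ |
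| $\varepsilon$-MDP, by the protocol of [13] | $\tilde O(k+N\sqrt k/F)$ |
| $\varepsilon$-MDP, this paper | $\tilde\Theta\big(N/F+Nk/(\varepsilon F^2)\big)$ |

For $F\ge k/\varepsilon$, privacy is free up to logarithmic factors, and we save a factor of $\tilde\Omega(\sqrt k)$ over [13]. At the other end, take $\varepsilon=1$ and $F=\tilde\Theta(\sqrt k)$. Without privacy, $\tilde O(N/\sqrt k)$ bits suffice. With privacy the problem is still solvable, but it takes $\tilde\Omega(N)$ bits, about as many as sending all the data.

In the regime of the table, a budget of $s\ge1$ bits per party supports exactly those thresholds in the stated range that exceed, up to logarithmic factors,

$$\frac{N}{ks}+\sqrt{\frac{N}{\varepsilon s}}.$$

The second term is the geometric mean of the two terms of (1).

When $n=1$, the extra cost only reflects the familiar fact that many users must speak under local privacy [4]. For larger $n$ it is a bound on the length of their messages, which does not follow from sample complexity.

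#### 1.2.2 Skewed Data

Charge a local count $x$ the amount

$$\varphi(x)=\min\left\{1,\ \frac{kx^2}{\Delta^2},\ \frac{xF+k\sigma^2}{\Delta^2}\right\}\quad\text{if }x>\frac{\Delta}{2k},\qquad \varphi(x)=0\quad\text{otherwise}.$$

Suppose that $\Delta$ exceeds $\sqrt\kappa$ by a polylogarithmic factor. For $\varepsilon\le1$, this just says that $\Delta$ is somewhat above the privacy limit $\sqrt k/\varepsilon$. Our protocol is then $(F,\Delta)$-accurate, and on every dataset it sends

$$\tilde O\Big(1+k\kappa/\Delta^2+\sum_{i,j}\varphi(x_{i,j})\Big)$$

bits in expectation (Theorem 3.1).

The protocol is not told the profile. Nevertheless, for every profile with $w_1>\Delta/(2k)$, any private protocol that is $(F,\Delta/100)$-accurate on $\mathcal D(w)$ must pay as much on that class, up to logarithmic factors (Theorem 4.2). This holds even if the competing protocol is interactive and designed for $w$. For the remaining profiles, the estimate $0$ already has error at most $\Delta/2$.

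Maximizing over profiles gives the worst-case cost of $(F,\Delta)$-accuracy for $\Delta\le F/100$ (Theorem 5.1):

$$\tilde\Theta\left(\min\Big\{\frac{NF}{\Delta^2},\frac{N\sqrt k}{\Delta}\Big\}+\frac{K(N+K)}{\Delta^2}\right).$$

The last term is at most $k+N\sqrt k/\Delta$, which explains why it is invisible in (1).

### 1.3 Other Related Work

Without privacy, Huang, Yi, Liu and Chen [15] proposed sampling a local count with probability quadratic in its value, and proved instance optimality among sampling rules. The non-private part of $\varphi$ follows their rule. Worst-case lower bounds for additive error against general protocols appear in [14, 18].

Our protocol takes from [13] the idea of selecting large counts by a noisy threshold, perturbing them afresh and sampling them. For small counts it combines the count sketch [6] with an asymmetric unary encoding in the style of [17]. Hashing has been used for private sparse vectors in [2, 20].

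Our lower bound uses a planted item, as in [4], and a direct-sum argument of the kind used by Shamir [16] and Braverman et al. [5]. Interactive lower bounds for estimation are known under communication constraints [3, 5] and under local privacy [11]. Here the two constraints are used together: communication limits the information in the transcript, and privacy limits how much each unit of that information helps to detect a rare item.

With one item per party, the trade-offs are studied in [1, 7]. With secure aggregation or linear sketches, communication is studied in [8, 12, 19], and the last of these gives bounds that adapt to the tail of the global counts. Trusted servers and shufflers are considered in [9], and private weighted sampling in the central model in [10].

## 2 Preliminaries

### 2.1 Differential Privacy

The distribution $\mathrm{Geom}(\alpha)$ gives the integer $l$ mass proportional to $\alpha^{-|l|}$. If $X\sim\mathrm{Geom}(e^{1/b})$ with $b\ge1$, then $\mathsf E X^2=O(b^2)$ and $\Pr[|X|\ge a]\le2e^{-a/b}$. Adding such noise independently to the coordinates of an integer vector of $\ell_1$-sensitivity $S$ is $(S/b)$-differentially private.

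Let $r_0=\max\{1,\lfloor1/\varepsilon\rfloor\}$. By group privacy, an $(\varepsilon,\delta)$-private protocol is $(r\varepsilon,3r\delta)$-private for the replacement of $r\le r_0$ items. We also use the elementary relations

$$k^2\sigma^2=K^2+kK,\qquad K/k\le\sigma\le1/\varepsilon\le2r_0,\qquad r_0\le1+K/k,\qquad \sigma^2\ge e^{-\varepsilon}.\tag{2}$$

Moreover, $\sigma\ge0.85/\varepsilon$ for $\varepsilon\le2$, and $\sigma^2\le3e^{-\varepsilon}$ for $\varepsilon\ge1$.

### 2.2 Blackboard Protocols

Let $\Pi$ denote the board together with the public coins, among which we include the aggregator's coins. We use two standard facts, with information measured in nats.

1. If the parties' inputs are independent, they remain independent given any prefix of $\Pi$. A new bit changes only the posterior of its writer.
2. If the cost is $C$, the entropy of the board given the public coins is at most $C$. Hence $\sum_a I(X_a;\Pi)\le C$ for independent input variables $X_a$.

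### 2.3 Concentration Bounds

We use Bernstein's inequality in the following form. Let $L\ge1$, and consider a sum of independent variables with total variance at most $V$, each within $M$ of its mean. With probability at least $1-e^{-2L}$, the sum is within $O(\sqrt{VL}+ML)$ of its mean.

## 3 One-shot Frequency Estimation

We split each local count into a bounded *light part* and the remaining *heavy part*. A heavy part can be sampled by name, because only a large local count has one. Light parts cannot be named privately, so a random subset of the parties sketches them.

### 3.1 Our Protocol

Let $\beta\le0.1$ and $L=\ln(Nu/\beta)$. For a large constant $c_1$ and a still larger constant $c$, put

$$\tau=\max\{1,2/\varepsilon\},\qquad T=\lceil200\tau L\rceil,\qquad W=c_1TL,\qquad D=\frac{\Delta}{cL^3}.$$

We assume $D^2\ge\kappa$, and define

$$q=\frac{\kappa}{D^2},\qquad p=\frac{\kappa}{5k\tau^2},\qquad \pi(x)=\min\Big\{1,\frac{kx^2}{D^2},\frac{xF}{D^2}\Big\}.$$

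Since $\sigma\le\tau/2$, we have $p\le1/4$. If $\varepsilon\le2$, then $k\tau^2\le6\kappa$, so $p\ge1/30$. If $\varepsilon>2$, then $\tau=1$ and $p\ge\frac15\max\{e^{-\varepsilon},1/k\}$.

**Algorithm on Each Party.** We omit the index $i$. For each $j\neq\perp$, let

$$\bar x_j=\big(x_j-\lfloor\Delta/(2k)\rfloor\big)_+,\qquad z_j=\min\{\bar x_j,T\},\qquad f_j=\bar x_j-z_j.$$

Note that $\bar x_j>0$ exactly when $x_j>\Delta/(2k)$.

*Heavy parts.* For each $j$, draw independent $\xi_j,\zeta_j\sim\mathrm{Geom}(e^{1/(6\tau)})$. Let $\hat f_j$ be $f_j+\zeta_j$, truncated to $[-N-T,N+T]$. Call $j$ *selected* if $\bar x_j+\xi_j>T/2$. For each selected $j$, send $(j,\hat f_j)$ independently with probability $\pi(|\hat f_j|+D/k)$.

*Light parts.* If $D>k\tau$, skip this stage. Otherwise become *active* with probability $q$, independently of the data. An active party does the following.

1. Let $\nu=\|z\|_2^2/T^2$ and draw $\eta\sim\mathrm{Geom}(e^{1/(6\tau T)})$. Let $\hat\nu$ be $1+\nu+\eta/T^2$, truncated to $[1,N]$. Set $B=\lceil\hat\nu/p\rceil$.
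2. Take public, fully random hash functions $h$ into $[B]$ and $g$ into $\{+,-\}$, independent across parties. The *load* $\lambda_{b,\pm}$ of the cell $(b,\pm)$ is the sum of $z_j$ over the items with $h(j)=b$ and $g(j)=\pm$.
3. Give each cell a value: $v_{b,\pm}=(\lambda_{b,\pm}-\lambda_{b,\mp})_+$ if $\varepsilon\le2$, and $v_{b,\pm}=\lambda_{b,\pm}$ if $\varepsilon>2$.
4. Mark each cell independently with probability $p+\min\{v_{b,\pm},W\}/(4W)$. Send $B$ and the list of marked cells.

Cancellation in step 3 makes small counts cheap. We give it up for large $\varepsilon$, where it would cost a factor of two in the exponent.

**Privacy Guarantee.** Replacing an item raises at most one coordinate of each of $\bar x$, $f$ and $z$ by one, and lowers at most one by one. So $\bar x$ and $f$ have sensitivity $2$, and $\|z\|_2^2$ has sensitivity $2T$. Their three noisy versions together use a privacy budget of $1/\tau=\min\{\varepsilon/2,1\}$. It remains to treat the marks, for fixed $B$, $h$ and $g$.

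If $\varepsilon\le2$, the cell values change by at most two unit steps. All marking probabilities lie in $[1/30,1/2]$, and a unit step changes one of them by at most $1/(4W)$. The likelihood ratio is therefore at most $e^{15/W}\le e^{\varepsilon/2}$.

If $\varepsilon>2$, at most one cell value rises and at most one falls. The likelihood ratio is at most

$$\Big(1+\frac1{4Wp}\Big)\Big(1+\frac1{2W}\Big)\le\Big(1+\frac{5e^\varepsilon}{4W}\Big)\Big(1+\frac1{2W}\Big)\le e^{\varepsilon-1}.$$

By composition, each party's message is $\varepsilon$-differentially private in both cases.

**Algorithm on Aggregator.** For a query $j$, return $\tilde y_j=\sum_i(H_i+A_i)$, with the terms defined as follows.

- If party $i$ sent $(j,\hat f)$, then $H_i=\hat f/\pi(|\hat f|+D/k)$. Otherwise $H_i=0$.
- If party $i$ is active, then $A_i=(4W/q)(R-R')$, where $R$ and $R'$ indicate whether its cells $(h(j),g(j))$ and $(h(j),-g(j))$ are marked. Otherwise $A_i=0$.

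### 3.2 Analysis

**Accuracy.** Fix $j$ and let $\Gamma=\max\{1,y_j/F\}$. At most $\min\{k,y_j\}$ parties hold $j$, and

$$\tau^2\min\{k,y_j\}\le6\kappa\Gamma\le6D^2\Gamma.\tag{3}$$

For $\varepsilon\le2$ this follows from $k\tau^2\le6\kappa$. For $\varepsilon>2$ it follows from $\min\{k,y_j\}\le\Gamma\min\{k,F\}$.

Passing from $x$ to $\bar x$ changes $y_j$ by at most $\Delta/2$. We show that the heavy and light parts each contribute error $O(L^3D\sqrt\Gamma)$.

*Heavy parts.* Except with probability $4ke^{-8L}$, all parties have $|\xi_j|,|\zeta_j|<T/4$. Condition on this event and on the $\xi$'s. Every party with $f_j>0$ then selects $j$. Every party that selects $j$ has $\bar x_j>T/4$, and hence $|\hat f_j|\le2x_j$. No $\hat f_j$ is truncated.

The $\zeta$'s remain independent and symmetric. By (3) and Bernstein's inequality, their sum over the selecting parties is $O(L^2D\sqrt\Gamma)$.

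Now condition on the $\zeta$'s as well. For a selecting party, $H_i$ has mean $\hat f_j$, and it is deterministic if its sampling probability is one. Otherwise, the definition of $\pi$ and the inequality $D\le F$ give

$$|H_i|\le D,\qquad \mathsf E H_i^2\le \frac{D^2}{k}+\frac{|\hat f_j|D^2}{F}.$$

The total variance is at most $3D^2\Gamma$, so the sampling error is $O(LD\sqrt\Gamma)$.

*Light parts.* If $D>k\tau$, ignoring them costs at most $kT=O(LD)$. Suppose then that $D\le k\tau$. We have $\tau D\le6\kappa$, using $k\tau^2\le6\kappa$ when $\varepsilon\le2$ and $D\le\min\{F,k\}$ when $\varepsilon>2$. Thus

$$|A_i|\le4W/q=O(L^2D).$$

In both versions of step 3,

$$v_{h(j),g(j)}-v_{h(j),-g(j)}=z_j+\sum_{j'\ne j}\mathbf 1[h(j')=h(j)]\,g(j)g(j')z_{j'}.$$

This has mean $z_j$ for every $B$. So $A_i$ would be unbiased for $z_j$ if step 4 did not cap the values at $W$.

Except with probability $e^{-8L}$ we have $\hat\nu\ge\nu$. Since $z$ is integral, this gives

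$$\|z\|_1/B\le\|z\|_2^2/B\le pT^2.\tag{4}$$

Under (4), the signed sum above has variance at most $T^2$ and terms bounded by $T$. The same holds for the unsigned sum, whose mean is at most $T^2$, and $T^2=O(TL)$ when $\varepsilon>2$. For large $c_1$, Bernstein's inequality shows that the cap affects these two cells with probability at most $2e^{-2L}$ overall. The bias of $A_i$ is at most $2n_ie^{-2L}$, so the total bias is at most $1\le D$.

Next, $\mathsf E(R-R')^2=O(p+\mathbf 1[x_j>0])$. For $\varepsilon\le2$ this holds because $p\ge1/30$. For $\varepsilon>2$, (4) bounds the left side by $2p+(z_j+pT^2)/(4W)+e^{-8L}$, which suffices. By (3),

$$\sum_i\mathsf EA_i^2=O\Big(\frac{W^2}{q}\big(kp+\min\{k,y_j\}\big)\Big)=O(L^4D^2\Gamma).$$

Bernstein's inequality now gives error $O(L^3D\sqrt\Gamma)$. All failure probabilities sum to less than $\beta$. For large $c$, the total error is at most $\Delta\sqrt\Gamma$.

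**Communication.** Each pair, cell name, party name and value of $B$ takes $O(L)$ bits. We count these objects.

The entries with $\bar x_{i,j}\le T/4$ contribute at most $2kue^{-8L}\le1$ pairs in expectation. Any other entry $x$ satisfies $x\ge\tau$ and $x>\Delta/(2k)$, so $|\hat f|+D/k\le3x+|\zeta|$. Since $\pi(ax)\le a^2\pi(x)$ for $a\ge1$, this entry is sent with probability $O(\pi(x))=\tilde O(\varphi(x))$.

An active party marks $O(1+\nu)$ cells in expectation. For $\varepsilon\le2$, there are only $2B=O(\hat\nu)$ cells, and $\mathsf E\hat\nu=O(1+\nu)$. For $\varepsilon>2$, the expectation is at most $2p\,\mathsf EB+\|z\|_1/(4W)=O(1+\nu)$.

The light stage thus costs $O(q)$ per party, plus $O(q\min\{1,x^2/\tau^2\})$ for each entry $x>\Delta/(2k)$. The latter is $\tilde O(\varphi(x))$, because

$$\kappa\le D^2,\qquad \kappa\le\tfrac54k\tau^2,\qquad \kappa\le xF+k\sigma^2.$$

We have proved the following.

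**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let $\varepsilon>0$, $\beta\le0.1$ and $c\ln^3(Nu/\beta)\sqrt\kappa\le\Delta\le F\le N$. Our one-way public-coin protocol is $\varepsilon$-MDP. For every dataset and item $j$, with probability at least $1-\beta$,*

$$|\tilde y_j-y_j|\le\Delta\sqrt{\max\{1,y_j/F\}}.$$

*Its expected communication is $\tilde O\big(1+k\kappa/\Delta^2+\sum_{i,j}\varphi(x_{i,j})\big)$ bits.*

## 4 Lower Bounds

Sampling is efficient because a few bits make the aggregator certain that some party holds a particular rare item. Privacy forbids such certainty about small local counts. We quantify the resulting loss through a detection problem.

### 4.1 Detecting a Planted Item

Fix positive integers $d,r,m$ with $dr\le n$, $m\ge2$ and $dm<u$, and fix $0<\rho\le1/2$. Choose disjoint sets $U_1,\dots,U_d$ of $m$ items each, none containing $\perp$.

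Under the *null distribution*, the variables $X_{i,t}$ are independent and uniform on $U_t$. Party $i$ holds $r$ copies of each of $X_{i,1},\dots,X_{i,d}$, padded with $\perp$. To *plant* an item $j\in U_t$, overwrite each $X_{i,t}$ by $j$ independently with probability $\rho$.

Let $P$ and $P_j$ be the laws of $\Pi$ in the two cases. A protocol *detects planting* if, for each of the $dm$ items $j$, some test on $\Pi$ distinguishes $P$ from $P_j$ with error at most $0.15$ under each.

**Lemma 4.1.** *Suppose that an $(\varepsilon,\delta)$-MDP blackboard protocol detects planting and has cost $C$ on these datasets. Assume $k\rho r\max\{1,m\rho\}\,\delta\le1/50$. Then:*

*(a) $C=\Omega\big(d/(m\rho^2)\big)$;*

*(b) if $r\le r_0$, then $C=\Omega\big(d\,e^{-r\varepsilon}/\rho^2\big)$;*

*(c) if $r\varepsilon\le1$, then $C=\Omega\big(1/(r\varepsilon\rho)^2\big)$.*

*Proof.* All expectations are under the null distribution. For $j\in U_t$, put

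$$\ell_{i,j}=m\Pr[X_{i,t}=j\mid\Pi]\in[0,m],$$

so that $\mathsf E\ell_{i,j}=1$. The likelihood ratio of planted inputs to null inputs is $\prod_i(1-\rho+\rho m\mathbf 1[X_{i,t}=j])$. The parties are independent given $\Pi$, so

$$\frac{dP_j}{dP}=\prod_i\big(1+\rho(\ell_{i,j}-1)\big).$$

For $a\ge-1/2$ we have $a-\ln(1+a)\le\min\{a^2,|a|\}$. Detection gives total variation distance at least $0.7$. By Pinsker's inequality,

$$0.98\le \mathrm{KL}(P\|P_j)\le\sum_i\mathsf E\min\big\{\rho^2(\ell_{i,j}-1)^2,\ \rho|\ell_{i,j}-1|\big\}.\tag{5}$$

Let $\psi(\ell)=\ell\ln\ell-\ell+1\ge0$. Then $I(X_{i,t};\Pi)=\frac1m\sum_{j\in U_t}\mathsf E\psi(\ell_{i,j})$. Section 2.2 and Taylor's theorem give, respectively,

$$\sum_{i,j}\mathsf E\psi(\ell_{i,j})\le mC,\qquad (\ell-1)^2\le2\max\{1,\ell\}\,\psi(\ell).\tag{6}$$

(a) Sum (5) over the $dm$ items, and apply (6) with $\ell\le m$. This gives $0.98\,dm\le2m^2\rho^2C$.

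(b) Write $\ell=\ell_{i,j}$ and $\delta'=3r\delta$. Then $\ell=dQ/dP$, where $Q$ is the law of $\Pi$ given $X_{i,t}=j$. Group privacy and averaging show that, for every event $S$,

$$Q(S)\le e^{r\varepsilon}P(S)+\delta',\qquad P(S)\le e^{r\varepsilon}Q(S)+\delta'.\tag{7}$$

For $S=\{\ell>2e^{r\varepsilon}\}$, the first inequality yields $Q(S)\le Q(S)/2+\delta'$. Thus $\mathsf E[\ell\,\mathbf 1_S]\le2\delta'$.

In (5), use the linear term on $S$ and the quadratic term elsewhere. The linear terms total at most $2k\rho\delta'\le0.12$. Summing over $j$ and applying (6) gives

$$0.86\,dm\le4e^{r\varepsilon}\rho^2mC.$$

(c) Fix $j$. Let $M_i=\ell_{i,j}-1$, let $a=2r\varepsilon$, and define $\chi(b)=(|b|-a)_+^2$. By (7), both $\mathsf E(\ell-e^{r\varepsilon})_+$ and $\mathsf E(e^{-r\varepsilon}-\ell)_+$ are at most $\delta'$. Since $e^{r\varepsilon}-1\le a$ and $|M_i|\le m$, we obtain

$$\mathsf E\chi(M_i)\le2m\delta'.$$

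Reveal the public coins, and then the board bit by bit. The conditional expectations of $M_i$ form a bounded martingale that starts at zero and moves only when party $i$ writes.

Consider one such bit. Let $\gamma$ be its conditional probability of being $1$, and let $J$ be the distance between the two possible next values of the martingale. The expected increase of its square is $\gamma(1-\gamma)J^2$. The function $b^2-\chi(b)$ is $2a$-Lipschitz, so its expected increase is at most

$$4a\gamma(1-\gamma)J\le\gamma(1-\gamma)\big(J^2/2+8a^2\big).$$

Hence the expected increase of the square is at most $16a^2\gamma(1-\gamma)$ plus twice the expected increase of $\chi$.

The conditional entropy of this bit is at least $2\gamma(1-\gamma)$. Summing over all bits and parties, and using the chain rule for entropy,

$$\sum_i\mathsf EM_i^2\le8a^2C+4km\delta'.$$

Substituting into (5) gives $0.98\le32(r\varepsilon\rho)^2C+0.24$. ∎

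### 4.2 A Lower Bound for Every Profile

**Theorem 4.2.** *Assume (A) and $200\sqrt\kappa\le\Delta\le F\le N$. Let $w$ be a profile with $w_1>\Delta/(2k)$. Every $(\varepsilon,\delta)$-MDP blackboard protocol that is $(F,\Delta/100)$-accurate on $\mathcal D(w)$ has, on that class, cost*

$$C=\Omega\Big(\frac{k\kappa}{\Delta^2}+k\max_d\,d\,\varphi(w_d)\Big).$$

We have $\sum_t\varphi(w_t)\le(1+\ln n)\max_d d\,\varphi(w_d)$ and $k\varphi(w_1)\ge1/4$. Since $\varphi$ is nondecreasing, this lower bound matches Theorem 3.1 on $\mathcal D(w)$.

*Proof.* Fix $d$ with $x:=w_d>\Delta/(2k)$. Call an integer $r$ *admissible* if

$$\Delta/(2k)<r\le x\qquad\text{and}\qquad\min\{rF,kr^2\}\le\Delta^2/8000.$$

For an admissible $r$, take $m=\max\{2,\lceil4kr/F\rceil\}$ and $\rho=\Delta/(4kr)$. Then $\rho\le1/2$, $m\rho\le2$ and $dm\le6N$. The condition on $\delta$ in Lemma 4.1 holds, and all null and planted datasets lie in $\mathcal D(w)$.

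The null mean of $y_j$ is at most $F/4$. Planting $j$ raises it by $\rho kr(1-1/m)\in[\Delta/8,\Delta/4]$. In both cases the variance is at most $\min\{rF,kr^2\}$. By Chebyshev's inequality, $y_j$ is within $\Delta/20$ of its mean with probability at least $0.95$, and in that event $y_j\le F$. Since $1/20+1/100<1/16$, comparing $\tilde y_j$ with the midpoint of the two means detects planting.

We now apply the three parts of the lemma.

*The term without privacy.* The integer $\lfloor\Delta/(2k)\rfloor+1$ is admissible. If it equals $1$, use $\min\{F,k\}\le\kappa$. Otherwise it is at most $\Delta/k$, and we use $k\ge10^4$.

Let $r$ be the largest admissible integer. Either $r=x$, or $\min\{rF,kr^2\}\ge\Delta^2/32000$. Part (a) gives

$$C=\Omega\Big(kd\,\frac{\min\{rF,kr^2\}}{\Delta^2}\Big)=\Omega\Big(kd\min\Big\{1,\frac{kx^2}{\Delta^2},\frac{xF}{\Delta^2}\Big\}\Big).\tag{8}$$

*The privacy term.* Let $r=\min\{x,r_0\}$. If $r\le\Delta/(2k)$, then $r=r_0$, and (2) gives $k\sigma^2\le4kr^2\le2xF$. In this case (8) already shows $C=\Omega(kd\,\varphi(x))$.

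Otherwise $r$ is admissible, because either $r=1$ or $kr^2\le2k\sigma^2$. By Section 2.1, $r^2e^{-r\varepsilon}=\Omega(\min\{x,\sigma\}^2)$. Part (b) gives

$$C=\Omega\Big(kd\,\frac{k\min\{x,\sigma\}^2}{\Delta^2}\Big).$$

Together with (8), this again shows $C=\Omega(kd\,\varphi(x))$.

*The term $k\kappa/\Delta^2$.* Take $d=1$ and $x=w_1$. If $x\ge r_0$, then $\kappa\le5kx^2$, $\kappa\le xF+k\sigma^2$ and $\kappa\le\Delta^2$. Hence $\kappa/\Delta^2\le5\varphi(x)$, and the bound follows from the above.

If $x<r_0$, then $\varepsilon\le1/2$ and $r=x$ is admissible. Part (c) gives $C=\Omega(k^2/(\varepsilon\Delta)^2)=\Omega(k\kappa/\Delta^2)$. ∎

## 5 Worst-case Bounds

In both theorems of this section, the upper bound is attained by a one-way public-coin $\varepsilon$-MDP protocol. The lower bound holds for $(\varepsilon,\delta)$-MDP blackboard protocols and loses no logarithmic factor. We write $c'$ for a sufficiently large absolute constant.

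### 5.1 Frequency Estimation

**Theorem 5.1.** *Assume (A), $F\le N$ and $c'\ln^3(Nu)\sqrt\kappa\le\Delta\le F/100$. The optimal cost of private $(F,\Delta)$-accurate estimation is*

$$\tilde\Theta\Big(N\mu+\frac{K(N+K)}{\Delta^2}\Big),\qquad\text{where }\ \mu=\min\Big\{\frac F{\Delta^2},\frac{\sqrt k}\Delta\Big\}.$$

*Proof.* For integers $x\ge1$, (2) gives $k\min\{x,\sigma\}^2\le kx\min\{\sigma,\sigma^2\}\le2Kx$. Using also $\min\{F,k\}\le\Delta^2$, we get

$$\varphi(x)\le x\Big(\mu+\frac{2K}{\Delta^2}\Big),\qquad\frac{k\kappa}{\Delta^2}\le N\mu+\frac{K(N+K)}{\Delta^2}.\tag{9}$$

Since $N\mu\ge1$, Theorem 3.1 gives the upper bound.

For the lower bound, replace $\Delta$ by $100\Delta$, which changes the claimed expression by a constant factor. Apply Theorem 4.2 to the profile with $\lfloor n/x\rfloor$ entries equal to $x$. For every integer $x\in(\Delta/(2k),n]$, this gives

$$C=\Omega\big(K^2/\Delta^2+N\varphi(x)/x\big).$$

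The choice $x=\lceil\min\{F/k,\Delta/\sqrt k\}\rceil$ has $\varphi(x)/x\ge\mu/2$, since $\mu\le1$. It remains to obtain the term $NK/\Delta^2$.

- If $K\le2F$, this term is at most $2N\mu$, because also $K\le k\sigma\le\sqrt k\Delta$.
- If $n<r_0$, then $N\le K$ by (2), so it is at most $K^2/\Delta^2$.
- Otherwise take $x=r_0$, which lies in $(F/k,n]$. By (2), $\varphi(x)\ge k\sigma^2/(4\Delta^2)$ and $k\sigma^2/x\ge K$. ∎

### 5.2 Heavy Hitters

**Theorem 5.2.** *Assume (A) and $c'\ln^6(Nu)\,(1+\sqrt k\sigma)\le F\le N/8$. The optimal cost of finding the $F$-heavy hitters privately is*

$$\tilde\Theta\Big(\frac NF+\frac{K(N+K)}{F^2}\Big)=\tilde\Theta\Big(\frac{(N+K)(F+K)}{F^2}\Big).$$

*Proof.* Run Theorem 3.1 with $\Delta=F/5$ and $\beta=0.1/u$, and report the items with $\tilde y_j\ge3F/4$. With probability at least $0.9$, every item with $y_j\le F/2$ has estimate at most $0.7F$, and every item with $y_j\ge F$ has estimate at least $0.8F$. The cost follows from (9).

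For the lower bound, let $r\le n$ be an integer with $8F/k\le r\le F/9$. Put

$$d=\lfloor n/r\rfloor,\qquad m=\lceil40kr/F\rceil,\qquad\rho=4F/(kr).$$

Then $\rho\le1/2$, $m\rho\le161$ and $dm\le6N$, and the condition on $\delta$ in Lemma 4.1 holds.

Under the null distribution, $\mathsf Ey_j\le F/40$. So $y_j\le F/2$ with probability at least $0.95$. When $j$ is planted, $\mathsf Ey_j\ge4F$ and $\mathsf{Var}\,y_j\le r\,\mathsf Ey_j$. Chebyshev's inequality then gives $\Pr[y_j<F]\le4r/(9F)<0.05$. Checking whether $j$ is reported therefore detects planting.

First take $r=\lceil8F/k\rceil$, which is in the allowed range. Part (a) of Lemma 4.1 gives $C=\Omega(d/\rho)=\Omega(N/F)$.

Next take $r=\min\{n,r_0\}$, which is at most $1+\sigma\le F/9$. If $r<8F/k$, then $r=r_0$ and $K\le2kr<16F$. The claimed bound is then $O(N/F)$, and we are done. Otherwise $r$ is in the allowed range, and the lemma gives two bounds.

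- If $n\ge r_0$, part (b) gives $C=\Omega(Nkre^{-r\varepsilon}/F^2)=\Omega(NK/F^2)$.
- If $\varepsilon\le1$, part (c) gives $C=\Omega(k^2/(\varepsilon F)^2)=\Omega(K^2/F^2)$.

If $n<r_0$, then $\varepsilon\le1$ and $N\le K$, so the second bound suffices. If $\varepsilon>1$, then $r_0=1$ and $K\le N$, so the first suffices. In every case $C=\Omega(K(N+K)/F^2)$. ∎
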